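# Limitations of Distributed Network Control and Near-Optimality of Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to a logarithmic factor, how many control nodes are needed to control a linear network locally, that is, to set each node exactly while disturbing at most $s$ nodes. For connected undirected graphs of bounded degree and almost all weights, we show that (i) if $m$ control nodes suffice, with any horizon and any energy, then removing $O(m\log s)$ nodes splits the network into clusters of at most $s$ nodes, (ii) this logarithm is necessary, and (iii) every local law can be replaced by the decoupled law of Pasqualetti, Zampieri and Bullo, with the same $s$ and $O(\log s)$ times as many control nodes. If the network matrix has norm at most $\mu<1$, the replacement uses at most a constant times the energy of the optimal centralized input, with the constant depending only on $\mu$. Locality cannot be avoided by an open-loop law that uses only nearby information and is exact on an open set of weights. For instance, a Ramanujan network of degree $d$ with generic weights is controllable from one node, yet local control requires a fraction $1-O(d^{-1/2})$ of all nodes. For random self-loop weights we also bound the accuracy of approximately local laws.

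## I. Introduction

Large networks rarely have a central controller. Each actuator knows a small part of the model and of the task, and an intervention at one location should not upset distant ones. The number of actuators needed under these constraints is therefore a basic measure of how difficult a network is to control.

Pasqualetti, Zampieri and Bullo [1] proposed one way to meet the constraints. Their *decoupled control strategy* partitions the network, actuates the boundary nodes, and cancels the coupling between clusters. They left open the design of a good partition, and asked for controllability measures that reflect the distributed nature of the problem. Behind both questions lies a third: is partitioning only a convenient method, or does distributed control require it? We show that, for generic weights and up to a sharp logarithmic factor, exact distributed control requires it.

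**Related work** Structural controllability [2], [3] ignores locality. A connected network with generic self-loops is controllable from any one node [4]. Energy bounds [1], [5], [6] show that a few nodes are often insufficient in practice, but they do not distinguish centralized from distributed laws.

Responses confined to small regions are the basis of localized control and system level synthesis [7], [8]. There, feasibility is tested by linear equations for a given set of actuators [7], [10], and actuators are selected by regularization [9]. Approximately local controllers are studied in [11], [12]. We know of no earlier result that determines, for general graphs, the number of actuators that localization needs.

The closest lower bounds concern zero forcing sets, which ensure controllability for *every* choice of weights [13]. Their size is at least the pathwidth [14], and it is close to $n$ on good expanders of large degree [15]. These bounds do not apply to a single matrix, which one node may control. Our Corollary 3.5 follows the counting argument of [15], once Lemma 3.1 is available. The random ordering in Lemma 3.2 comes from Calinescu, Karloff and Rabani [17] (see also [18]), and sampling at all densities goes back to Bourgain [19]. The Appendix uses standard ideas on generic matrices [20].

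**Paper contributions** This paper makes three main contributions. First, we prove that local control forces a partition (Section III). The result holds for almost all weights, and for all nonzero edge weights when the disturbed regions are tree-like. It holds with an additional degree factor if only the self-loops are generic. We also prove an approximate version for random self-loops.

Second, we show that the decoupled strategy is nearly optimal among all local laws (Section IV). For bounded degree and generic weights, this yields a polynomial-time selection of control nodes within a factor $O(\log^2 s)$ of the optimum, if $2s$ nodes may be disturbed. We also construct networks on which a different law beats every partition by the full logarithmic factor.

Third, we evaluate the bounds on expanders, random graphs, lattices and planar graphs (Section V). In addition, the Appendix gives an exact graph test for local control with generic weights.

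**Notation** Let $G=(V,E)$ be an undirected graph with $n$ nodes and maximum degree $\Delta\ge1$. The set $N^R(U)$ contains the nodes within distance $R$ of $U$, and $N(U):=N^1(U)\supseteq U$. Let $\sigma_s(G)$ be the smallest size of a set $S$ such that every component of $G-S$ has at most $s$ nodes. For a family of sets $\{F_v\}$ and $Y\subseteq V$, let $F_Y:=\bigcup_{v\in Y}F_v$. Finally, $H(r):=\sum_{i=1}^r 1/i$, and all norms are Euclidean or spectral.

## II. Network Model and Preliminary Results

Consider the network
$$x(t+1)=Ax(t)+B_Ku(t),\qquad x(0)=0, \tag{1}$$
where $K\subseteq V$ is a set of $m$ control nodes and $B_K$ has the columns $e_k$, $k\in K$. For $i\ne j$, the *edge weight* $a_{ij}$ is nonzero exactly when $\{i,j\}\in E$. The *self-loop weights* $a_{ii}$ are unrestricted. The energy of an input is $\sum_t\|u(t)\|^2$.

We regard $A$ as a point of a *weight class* $\mathcal A$, which is one of the following affine spaces:

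- $\mathcal A_{\rm all}$, the matrices that vanish at all pairs of distinct nonadjacent nodes;
- $\mathcal A_{\rm sym}$, the symmetric matrices in $\mathcal A_{\rm all}$;
- $\mathcal A_{\rm diag}$, the matrices with prescribed nonzero edge weights and arbitrary diagonal.

Let $\kappa:=1$ for the first two classes, and $\kappa:=\Delta$ for the third.

**Definition 1 (Localized network).** The pair $(A,K)$ is *localized* on the regions $W_v\ni v$ if, for every $v\in V$, some input steers (1) to $e_v$ in finite time while keeping the state supported in $W_v$. The *footprint* is $\max_v|W_v|$.

**Definition 2 (Distributed law).** Let $\Omega\subseteq\mathcal A$ be open and nonempty. A *distributed law of radius $R$* on $\Omega$ steers (1) to $x(T)=x_{\rm f}$ for all $A\in\Omega$ and $x_{\rm f}\in\mathbb R^n$. The input sequence of node $k$ may be any function of all edge weights, and of the self-loop weights and target entries in $N^R(k)$.

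Neither definition limits the horizon or the energy, and a distributed law need not be linear or continuous.

**Lemma 2.1 (Polynomial form).** *The state $e_v$ is reachable in $T$ steps within $W_v$ if and only if*
$$e_v=(A-zI)\xi(z)+B_K\omega(z) \tag{2}$$
*for polynomial vectors with $\deg\xi\le T-2$, $\deg\omega\le T-1$, and $\xi$ supported in $W_v$. If this holds for some $T$, then it holds for $T=n$.*

*Proof.* Let $\xi=\sum_{t<T}x(t)z^{T-1-t}$ and $\omega=\sum_{t<T}u(t)z^{T-1-t}$. Comparing coefficients shows that (2) is equivalent to (1) with $x(T)=e_v$. The subspaces reachable within $W_v$ satisfy $\mathcal R_0=0$ and $\mathcal R_{t+1}=(A\mathcal R_t+\operatorname{Im}B_K)\cap\mathbb R^{W_v}$. They increase, so they are stationary after $n$ steps. ∎

**Theorem 2.2 (Distributed laws are localized).**

*(i) If a distributed law of radius $R$ exists on $\Omega$, then $(A,K)$ is localized on the regions $N^{2R}(v)$ for every $A\in\Omega$.*

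*(ii) If $(A,K)$ is localized on the regions $N^R(v)$ for every $A\in\Omega$, then a distributed law of radius $2R+1$ exists on $\Omega$.*

*Proof.* (i) Subtract the input for the target $0$ from the input for the target $e_v$. The difference $u$ steers (1) to $e_v$ and vanishes outside $N^R(v)$. Hence it does not depend on $a_{jj}$ for $j\notin N^{2R}(v)$.

Fix such a node $j$. For small $\tau$, the same input steers $A+\tau e_je_j^{\mathsf T}$ to $e_v$. Let $\xi^\tau$ be the corresponding polynomial in (2). Then $(A-zI)\xi^0=(A-zI+\tau e_je_j^{\mathsf T})\xi^\tau$, so
$$\xi^0_j(z)=(1+\tau g(z))\,\xi_j^\tau(z),\qquad g(z):=e_j^{\mathsf T}(A-zI)^{-1}e_j .$$
The rational function $g$ is nonconstant and vanishes at infinity. It therefore takes each value $-1/\tau$ at some complex point. Thus $\xi_j^0$ has infinitely many roots and is zero.

(ii) The inputs that reach $e_v$ in $n$ steps within $N^R(v)$ vanish outside $N^{R+1}(v)$. The set of these inputs depends only on the edge weights and on the self-loops in $N^R(v)$. Let $u^v$ be its element of least norm, and apply $\sum_v x_{{\rm f},v}u^v$. ∎

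Our lower bounds require that minors do not vanish by accident.

**Definition 3 (Nondegenerate weights).** The matrix $A$ is *nondegenerate* on $W\subseteq V$ if every minor with columns in $W$ that vanishes at $A-zI$ for all $z$ vanishes on the whole class $\mathcal A$.

**Lemma 2.3 (Nondegenerate networks).** *In each class, almost every $A$ is nondegenerate on $V$. If the edges incident to $W$ form a forest, then every $A$ with nonzero edge weights is nondegenerate on $W$ in the class $\mathcal A_{\rm all}$.*

*Proof.* The first claim holds because a nonzero polynomial vanishes only on a null set.

For the second, consider a minor with rows $\mathcal R$ and columns $\mathcal C\subseteq W$. Its terms correspond to bijections $\pi:\mathcal C\to\mathcal R$ with $\pi(u)\in N(u)$. If there is none, the minor vanishes on $\mathcal A_{\rm all}$. Each such bijection consists of disjoint paths from $\mathcal C\setminus\mathcal R$ to $\mathcal R\setminus\mathcal C$, and a permutation of the remaining nodes. A flow on a forest is determined by its sources and sinks, so all bijections have the same paths. Up to sign, the minor is the product of the weights on these paths times a principal minor of $A-zI$. This is a nonzero polynomial in $z$. ∎

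## III. Control Nodes and Network Partitions

In this section we show that a localized network can be partitioned at a cost comparable to its number of control nodes.

### A. Exactly localized networks

For a matrix $M$ and a set $F\subseteq V$, let
$$\mathcal L(F):=\operatorname{span}\{Me_u:u\in F\}+\operatorname{Im}B_K .$$

**Lemma 3.1 (Cut inequality).** *Let $(A,K)$ be localized on $\{W_v\}$, and let $A$ be nondegenerate on every $W_v$. There are sets $F_v\subseteq W_v$ such that, with $X_v:=N(F_v)\cup\{v\}$,*
$$|X_Y\setminus F_Y|\le\kappa\,|X_Y\cap K|\qquad\text{for every }Y\subseteq V. \tag{3}$$

*Proof.* Choose a large real $z$ and let $M:=A-zI\in\mathcal A$. By nondegeneracy, every vanishing minor of $M$ with columns in some $W_v$ vanishes on $\mathcal A$. By (2), $e_v\in\mathcal L(W_v)$. Let $F=F_v$ be a minimal subset of $W_v$ with $e_v\in\mathcal L(F)$. If $v\in K$, then $F$ is empty.

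Let $v\notin K$, and let $P(M)$ be the submatrix with rows $V\setminus K$ and columns $F$. By minimality, $P(M)$ has full column rank, and the solution of $P(M)y=e_v$ has no zero entry. Notice that $v\in N(F)$.

Given full column rank, this equation is solvable exactly when all minors of $P(M)$ of order $|F|$ that omit row $v$ vanish. These minors vanish on $\mathcal A$. Hence the equation has a unique, smoothly varying solution for all matrices in $\mathcal A$ near $M$. Extend $y$ by zeros, and differentiate in a direction $Z$ parallel to $\mathcal A$. This gives $Zy\in\mathcal L(F)$.

The direction $Z=e_ue_u^{\mathsf T}$ shows that $e_u\in\mathcal L(F)$ for every $u\in F$. In $\mathcal A_{\rm all}$ and $\mathcal A_{\rm sym}$ we may also take $Z=e_we_u^{\mathsf T}+e_ue_w^{\mathsf T}$, where $w\notin F$ is adjacent to $u\in F$. Then $Zy=y_ue_w$, so $e_w\in\mathcal L(F)$.

For these two classes, $\mathcal L(F_Y)$ therefore contains $e_w$ for every $w\in X_Y\cup K$. Counting dimensions gives $|X_Y\cup K|\le|F_Y|+|K|$, which is (3).

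For $\mathcal A_{\rm diag}$, the space $\mathcal L(F_Y)$ contains $\mathbb R^{F_Y\cup K}$ with codimension at most $|F_Y\cap K|$. Thus the submatrix of $M$ with columns $F_Y$ and rows outside $F_Y\cup K$ has rank at most $|F_Y\cap K|$. Its nonzero rows are $X_Y\setminus(F_Y\cup K)$. A column basis meets every nonzero row, and each column has at most $\Delta$ nonzero entries. Hence there are at most $\Delta|F_Y\cap K|$ nonzero rows. Adding the control nodes in $X_Y\setminus F_Y$ gives (3). ∎

Inequality (3) provides many small cuts. They may cross arbitrarily, and summing over individual targets charges each control node many times. The next lemma combines the cuts efficiently.

Let $Y_p$ contain each node independently with probability $p$. If a node $u$ belongs to exactly $r$ sets of a family $\{X_v\}$, then
$$\int_0^1\mathbb P(u\in X_{Y_p})\frac{dp}{p}=\int_0^1\frac{1-(1-p)^r}{p}\,dp=H(r). \tag{4}$$

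**Lemma 3.2 (From cuts to a partition).** *Let $N(F_v)\subseteq X_v\subseteq V$ for all $v$. There is a set $S$ such that every component of $G-S$ lies in some $F_v$, and*
$$|S|\le|V\setminus X_V|+\int_0^1\mathbb E\,|X_{Y_p}\setminus F_{Y_p}|\,\frac{dp}{p}.$$

*Proof.* Order $V$ uniformly at random. For $u\in X_V$, let $c(u)$ be the first $v$ with $u\in X_v$. Let $S$ consist of $V\setminus X_V$ and of the nodes with $u\notin F_{c(u)}$.

If $u,w\notin S$ are adjacent, then $w\in X_{c(u)}$ and $u\in X_{c(w)}$, so $c(u)=c(w)$. Thus $c$ is constant on each component of $G-S$, and the component lies in the corresponding set $F_v$.

Suppose that $u$ belongs to $r\ge1$ of the sets $X_v$ and to $f$ of the sets $F_v$. Then
$$\mathbb P(u\in S)=\frac{r-f}{r}\le H(r)-H(f)=\int_0^1\mathbb P(u\in X_{Y_p}\setminus F_{Y_p})\frac{dp}{p}.$$
Summing over $u$ bounds $\mathbb E|S|$ as claimed. ∎

**Theorem 3.3 (Local control forces a partition).** *Let $(A,K)$ be localized on $\{W_v\}$, and let $A$ be nondegenerate on every $W_v$. Let $\rho_k$ be the number of nodes $v$ with $k\in N(W_v)$. There is a set $S$ with*
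$$|S|\le\kappa\sum_{k\in K}H(\rho_k) \tag{5}$$
*such that every component of $G-S$ lies in a single region $W_v$.*

*Proof.* Apply Lemma 3.2 to the sets of Lemma 3.1, for which $X_V=V$. By (3), the integrand is at most $\kappa\sum_{k\in K}\mathbb P(k\in X_{Y_p})/p$. Node $k$ lies in at most $\rho_k$ sets $X_v$, so (4) gives (5). ∎

Each control node thus accounts for a number of separator nodes that is only logarithmic in the number of targets it can serve. The clusters are no larger than the original regions. By Theorem 2.2 and Lemma 2.3, the conclusion applies to every distributed law of radius $R$, with $W_v=N^{2R}(v)$.

**Corollary 3.4 (Control nodes and footprint).** *Under the assumptions of Theorem 3.3, let $G$ be connected and let the footprint be at most $s<n$. The set $S$ satisfies*
$$\sigma_s(G)\le|S|\le10\,\kappa\,m\ln((\Delta+1)s).$$

*Proof.* Let $b:=(\Delta+1)s$ and $y:=nb/m$. Since $\sum_k\rho_k\le nb$, concavity gives $|S|\le\kappa m(1+\ln y)$. The set $S$ is nonempty and every component of $G-S$ is adjacent to it, so $n\le b|S|$. Hence $y\le\kappa b^2(1+\ln y)\le2b^3\sqrt y$. It follows that $y\le4b^6$ and $1+\ln y\le10\ln b$. ∎

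Let $\beta(G)$ be the largest common size of two disjoint sets of nodes with no edge between them.

**Corollary 3.5 (Well-connected networks).** *Under the assumptions of Theorem 3.3, a footprint of at most $s$ requires $\kappa m+s\ge n-2\beta(G)$.*

*Proof.* Let $a:=(n-\kappa m-s)/2$, and assume that $a>0$. By (3), $|F_V|\ge n-\kappa m\ge a$. Adding targets one at a time, we find $Y$ with $a\le|F_Y|\le a+s$. By (3) again, $|V\setminus X_Y|\ge a$. No edge joins $F_Y$ to $V\setminus X_Y$, so $a\le\beta(G)$. ∎

**Remark 1 (Feedback laws).** These proofs use (2) only at one large real $z$. Suppose that the closed-loop response to a unit disturbance at $v$ stays in $W_v$ and grows at most exponentially. Its $z$-transform then gives $e_v\in\mathcal L(W_v)$. Hence the bounds above also hold for the localized feedback controllers of [7], [8] on the network (1). □

### B. Approximately localized networks

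We next show that the limitation persists at finite precision. The network is *$\delta$-localized with radius $R$* if, for every $v$, some trajectory satisfies $\|x(T)-e_v\|\le\delta$, and the part of $x(T-1)$ outside $W_v:=N^R(v)$ has norm at most $\delta$.

**Theorem 3.6 (Accuracy of local control).** *Fix edge weights with $0<a_0\le|a_{ij}|\le1$. Fix $K$, $R$, and an integer $s\ge\max_v|N^{R+1}(v)|$. Let the self-loop weights be independent, with values in $[-1,1]$ and densities at most $\varphi$. With probability at least $1-1/n$, the following hold whenever the network is $\delta$-localized with radius $R$ and $0<\delta<1$.*

*(i) There is a set $S$ such that every component of $G-S$ lies in a ball of radius $R$, and*
$$|S|\le C\ln s\left(m+\frac ns+\frac{n\ln s}{\ln(1/\delta)}\right).$$

*(ii) Suppose that $|N(U)\setminus U|\ge h|U|$ whenever $|U|\le n/2$, where $h>0$. If $m\le n/C$ and $C\le s\le n/C$, then $\delta\ge\exp(-C\ln^2s)$.*

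*The constant $C$ depends only on $\Delta$, $a_0$, $\varphi$ and, in (ii), on $h$.*

*Proof.* Define $\mathcal L$ with $M=A$, and let $d_v(w):=\operatorname{dist}(e_w,\mathcal L(W_v))$. The last step of the trajectory gives $d_v(v)\le(\Delta+2)\delta$.

*Step 1: a probability estimate.* Fix $v$. Choose a deterministic set $W'\subseteq W_v$ whose columns, together with those of $B_K$, are almost surely a basis of $\mathcal L(W_v)$. For $u\in W'$, let $y_u^w$ be the coefficient of $Ae_u$ in the orthogonal projection of $e_w$ onto $\mathcal L(W_v)$. We claim that
$$\mathbb P\big(|y^w_u|\,d_v(u)>d_v(w)/\eta\big)\le8\varphi\eta. \tag{6}$$

Condition on all weights except $t=a_{uu}$. Let $p$, $q$ and $g=g_0+tq$ be the projections of $e_w$, $e_u$ and $Ae_u$ onto $\mathcal L(W'\setminus\{u\})^\perp$. We may assume that $p,q\ne0$. Then
$$|y_u^w|\le\frac{\|p\|}{\|g\|},\qquad d_v(w)=\|p\|\sin(p,g),\qquad d_v(u)=\|q\|\sin(q,g).$$
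Let $Q$ project onto $p^\perp$. From $\sin(q,g)\le\sin(p,g)+\sin(p,q)$ we obtain, almost surely,
$$|y_u^w|\,d_v(u)\le d_v(w)\left(\frac{\|q\|}{\|g_0+tq\|}+\frac{\|Qq\|}{\|Qg_0+tQq\|}\right),$$
where the second fraction is omitted if $Qq=0$. Each fraction is at most $1/|t-t_i|$ for some fixed $t_i$. This proves (6).

Let $\eta:=1/(32\varphi s^6)$. Call $v$ *bad* if the event in (6) occurs for some $u\in W'$ and $w\in W_v$. This has probability at most $1/(4s^4)$ and depends only on the self-loops in $W_v$. Each region meets at most $s^2$ regions, so the number of bad nodes has variance at most $n/(4s^2)$. By Chebyshev's inequality, at most $n/s$ nodes are bad with probability at least $1-1/n$. Assume this from now on.

*Step 2: an approximate cut inequality.* Let $\theta:=C_1s^7$ for a large constant $C_1$, and let $J$ be the largest integer with $(\Delta+2)\delta\theta^J\le1$. If $J<1$, then $\ln(1/\delta)=O(\ln s)$ and both claims are immediate. Otherwise $\ln(1/\delta)=O(J\ln s)$.

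For $0\le j\le J$, let $F_v^j:=\emptyset$ if $v$ is bad, and otherwise let
$$F_v^j:=\{u\in W_v:d_v(u)\le\theta^{j-J}\}\ni v.$$
Let $j<J$ and $w\in F_v^j$. Every $u\in W'\setminus F_v^{j+1}$ has $|y_u^w|\le1/(\eta\theta)$. Discarding these coefficients gives
$$\operatorname{dist}(e_w,\mathcal L(F_v^{j+1}))\le\frac1\theta+\frac{(\Delta+1)\sqrt s}{\eta\theta}\le\frac{a_0}{(\Delta+1)\sqrt{2s}}. \tag{7}$$

Fix $Y$, and let $U:=F_Y^j$ and $U':=F_Y^{j+1}$. For $u\in U$, let $c_u$ be the vector $Ae_u$ with its entries in $U\cup K$ set to zero. Choose a maximal family of nonzero vectors $c_u$ with disjoint supports, and let $\ell\le|U|$ be its size. Every node of $N(U)\setminus(U\cup K)$ ends a walk of length three from a chosen $u$. Hence there are at most $\Delta^3\ell$ such nodes.

The chosen vectors, once normalized, form an orthonormal family together with the vectors $e_w$, $w\in U\cup K$. By (7), each member is within $(2s)^{-1/2}$ of $\mathcal L(U')$, and those indexed by $K$ lie in it. The squared norms of their projections sum to at most $\dim\mathcal L(U')\le|U'|+m$. Therefore $\ell+|U\setminus K|\le|U'|+|U|/s$, and
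$$|N(U)\setminus U|\le\Delta^3\Big(|U'|-|U|+|N(U)\cap K|+\frac{|U|}{s}\Big). \tag{8}$$

*Step 3: proof of (i).* Apply Lemma 3.2 to $F_v^j$ and $X_v=N(F_v^j)$. Only bad nodes are uncovered, and each node lies in at most $s$ sets $X_v$. Use (8) and (4), and average over $j=0,\dots,J-1$. The differences telescope, so some $j$ gives
$$|S|\le n/s+\Delta^3H(s)\,(n/J+m+n/s).$$

*Step 4: proof of (ii).* For large $C$, inequality (8) gives $|U'|\ge|U|+hn/(8\Delta^3)$ whenever $n/4\le|U|\le n/2$. Thus $|F_Y^j|\ge n/4$ implies $|F_Y^{j+j_0}|\ge n/2$, where $j_0:=\lceil2\Delta^3/h\rceil$ and $j+j_0\le J$.

Start with $Y=V$ and $j=0$, so that $|F_Y^j|\ge n/2$. Split $Y$ into two halves, keep one with $|F_Y^j|\ge n/4$, and increase $j$ by $j_0$. After $r=\lfloor J/j_0\rfloor$ rounds we obtain $s\lceil n/2^r\rceil\ge n/2$. Hence $2^r\le4s$, and $J=O(\ln s)$. ∎

On a bounded-degree expander with a small fraction of control nodes, statement (ii) shows that radius $R$ leaves an error of at least $e^{-O(R^2)}$, for $1\le R\le c\log n$ and a constant $c>0$. No amount of time or energy reduces this error.

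## IV. Near-Optimality of Decoupled Control

### A. Replacing a local law by a decoupled law

We recall the law of [1]. Given a partition, let $A_{\rm d}$ be the block diagonal part of $A$. Let $K'$ contain every node with a neighbor in another cluster. The *decoupled law* is
$$u^{\rm d}(t):=w(t)-B_{K'}^{\mathsf T}(A-A_{\rm d})x(t),$$
where $w$ is the minimum energy input that steers $(A_{\rm d},B_{K'})$ to $x_{\rm f}$. The state then obeys $x(t+1)=A_{\rm d}x(t)+B_{K'}w(t)$, so the regions of this law are the clusters.

**Theorem 4.1 (Decoupled laws match every local law).** *Under the assumptions of Theorem 3.3, there are a partition with each cluster inside some $W_v$, and a set $K'\supseteq K$ containing its boundary nodes, such that*
$$|K'|\le m+(\Delta+1)\,\kappa\sum_{k\in K}H(\rho_k).$$
*The decoupled law reaches every target at every horizon $T$ for which $(A,B_K)$ is controllable. If $\|A\|\le\mu<1$, then its energy for each target satisfies*
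$$\mathrm E(u^{\rm d})\le\Big(\frac{1+\mu}{1-\mu}\Big)^4\,\mathrm E(u^*),$$
*where $u^*$ is the centralized minimum energy input with control nodes $K$ and horizon $T$.*

*Proof.* Take $S$ from Theorem 3.3. The clusters are the components of $G-S$ and the single nodes of $S$. Let $K':=K\cup N(S)$.

Let $x^*$ be the trajectory generated by $u^*$. The signal $B_Ku^*+(A-A_{\rm d})x^*$ is supported in $K'$, and it generates the same trajectory under $A_{\rm d}$. Hence $w$ exists.

Suppose that $\|A\|\le\mu<1$. Then $\|A_{\rm d}\|\le\mu$ and $\|A-A_{\rm d}\|\le2\mu$. Under either matrix, the $\ell_2$ norm of the state is at most $(1-\mu)^{-1}$ times that of the input. With $\gamma:=1+2\mu/(1-\mu)$ we obtain $\|w\|\le\gamma\|u^*\|$ and $\|u^{\rm d}\|\le\gamma\|w\|$. ∎

### B. Selection of the control nodes

Let $m_s(A)$ be the smallest number of control nodes for which the network is localized with footprint at most $s$.

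**Corollary 4.2 (Optimal number of control nodes).** *Let $G$ be connected, $n>2s$, and $b:=(\Delta+1)s$. For almost every $A\in\mathcal A$,*
$$\frac{\sigma_s(G)}{10\,\kappa\ln b}\le m_s(A)\le(\Delta+1)\,\sigma_s(G).$$
*A polynomial-time algorithm finds, from $G$ alone, $O(\kappa\Delta\ln^2b)\,m_s(A)$ control nodes that give footprint at most $2s$ for almost every $A$.*

*Proof.* The lower bound is Corollary 3.4. For any nonempty $S$, choose $K=N(S)$ and the clusters in the proof of Theorem 4.1. Each cluster is connected and contains a control node, so it is controllable for almost every $A$ by Lemma A.1. The decoupled law gives the upper bound.

Lee [18, Theorem 1.1] computes in polynomial time, using randomized rounding, a set of $O(\log 2s)\,\sigma_s(G)$ nodes whose removal leaves components of at most $2s$ nodes. Apply the same construction to this set. ∎

### C. A network where partitioning loses the logarithm

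**Theorem 4.3 (Sharpness).** *Let $L\ge2$ and $s:=3\cdot2^L$. There are arbitrarily large connected graphs with $\Delta\le5$, and sets of $m=n/L$ control nodes, with the following properties:*

*(i) for all nonzero edge weights, the network is localized with horizon $L$ and footprint at most $s$;*

*(ii) $\sigma_s(G)\ge n/4=\tfrac14\,m\log_2(s/3)$;*

*(iii) if all weights have modulus at most $1$, and the edge weights have modulus at least $a_0$, then the local law reaches every unit target with energy at most $s(6/a_0)^{2L}$.*

*Proof.* Let $\Gamma$ be a connected cubic graph with $m$ nodes and girth larger than $s$. Arbitrarily large such graphs exist [21]. Let $G$ be the Cartesian product of $\Gamma$ and a path with $L$ nodes, and let $K$ be the first layer. Define
$$W_{(h,\ell)}:=\{(h',\ell-i):0\le i<\ell,\ \operatorname{dist}_\Gamma(h,h')\le i\}.$$
Each region has at most $s$ nodes, and each control node lies in at most $s$ regions.

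For nodes of the first layer, (2) holds with $\xi=0$. For $u=(h,\ell)$ and $v=(h,\ell+1)$,
$$a_{vu}e_v=(A-zI)e_u+(z-a_{uu})e_u-\sum_{w\in N(u)\setminus\{u,v\}}a_{wu}e_w. \tag{9}$$
Substitute the identities (2) for $e_u$ and $e_w$ into the last two terms. This gives (2) for $v$, with $\xi$ and $\omega$ supported in $W_v$, $\deg\xi\le\ell-1$ and $\deg\omega\le\ell$. Statement (i) follows by induction.

Under the bounds in (iii), each step multiplies the input norm by at most $6/a_0$. Superposition and the Cauchy–Schwarz inequality give (iii).

If the components of $G-S$ have at most $s$ nodes, then $S$ leaves a forest in each layer. If $S$ has $r$ nodes in a layer, counting edges gives $3m/2-3r\le m-r$. Hence $r\ge m/4$, which proves (ii). ∎

The recursion (9) is a zero forcing step; see [16] for related error estimates. These networks have no small weakly connected clusters. Nevertheless, a fraction $1/L$ of their nodes controls them locally, in the least possible time $n/m$, and with energy $e^{O(n/m)}$. For symmetric $A$ with $\|A\|\le\mu<1$, energy $e^{\Omega(n/m)}$ is necessary by [1].

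## V. Examples of Distributed Control of Complex Networks

In this section the weights are nondegenerate and $\kappa=1$.

**Expanders** Let $G$ be $d$-regular, and let all its nontrivial adjacency eigenvalues have modulus at most $\lambda<d$. Then $\beta(G)\le\lambda n/(d+\lambda)$ [22], and Corollary 3.5 gives
$$m+s\ge\frac{d-\lambda}{d+\lambda}\,n.$$
For Ramanujan graphs the fraction is $1-O(d^{-1/2})$. At large degree, either nearly all nodes are actuated, or setting some single node disturbs a constant fraction of the network. If the girth exceeds $2s$, Lemma 2.3 extends the bound to all nonzero edge weights, including consensus weights.

**Random networks** Let $G$ be an Erdős–Rényi graph with edge probability $c/n$, where $c\ge4$ is fixed. The probability that $\beta(G)\ge b$ is at most $(en/b)^{2b}e^{-cb^2/n}$. This tends to zero for $b=\lceil2n\ln c/c\rceil$. Hence, with high probability,
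$$m+s\ge\Big(1-\frac{4\ln c}{c}\Big)n.$$
In contrast, one node per component ensures generic controllability.

**Lattices** Consider a $D$-dimensional torus whose side is divisible by $2R+2$, with regions $N^R(v)$ and $R\ge1$. The smallest number $m^*$ of control nodes satisfies
$$\frac{n}{2(R+1)}\le m^*\le\frac{2n}{R+1}.$$

For the lower bound, let $Y$ contain the nodes whose first coordinate is a multiple of $2R+2$. From each node of $Y$, walk along the first coordinate. Within $R+1$ steps one meets a node outside $F_Y$, and the first such node lies in $X_Y\setminus F_Y$. These nodes are distinct, so (3) gives the bound.

For the upper bound, actuate the nodes whose first coordinate is $0$ or $1$ modulo $R+1$. Apply (9) from the nearest actuated layer. At most $R/2$ steps are needed, and they give a region of radius at most $R$.

The required density is thus of order $1/R$ in every dimension, although density $R^{-D}$ suffices, up to a constant, to place a control node in every ball.

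**Planar networks** There is a constant $c$ such that, for every $r$, the nodes of a planar graph admit a 3-coloring with the following property [23]: two nodes joined by a monochromatic chain with steps of length at most $r$ are at distance at most $cr$. For regions $N^R(v)$, take $r=2R+1$, and let $S$ be the union of the sets $X_Y\setminus F_Y$ over the three color classes $Y$. By (3), $|S|\le3m$. Every component of $G-S$ lies in one of the sets $F_Y$, so its diameter in $G$ is at most $cr+2R$. On planar networks the logarithmic loss therefore disappears, if the radius may grow by a constant factor.

## VI. Conclusion

For connected networks with bounded degree and generic weights, the number of control nodes needed for exact local control equals, up to a sharp logarithmic factor, the number of nodes whose removal splits the network into small clusters. The decoupled strategy of [1] is therefore nearly optimal among all local laws. On expanders and random networks of large degree, no local law can avoid actuating most nodes.

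Our results do not cover (i) degenerate weights on graphs with short cycles, (ii) networks with one-way edges, and (iii) feedback laws whose responses spread through the whole network. We also do not know whether the exponent $\ln^2s$ in Theorem 3.6 can be reduced to $\ln s$.

## Appendix

In this section we prove the controllability statement used in Corollary 4.2, and we derive an exact graph test for localization.

**Lemma A.1 (Coprime minors).** *Fix the edge weights, and let $P(z)$ be a submatrix of $A-zI$ with no more rows than columns. Suppose that, for every node $j$, some maximal minor of $P$ is a nonzero polynomial in the diagonal entries that does not involve the $j$-th one. Then $P(z)$ has a polynomial right inverse for almost all self-loop weights. In particular, a connected network is controllable from any node for almost all self-loop weights.*

*Proof.* Let $a=(a_{jj})$ and $y_j:=a_{jj}-z$. The maximal minors are coprime in $\mathbb R[y]$, hence in $\mathbb R[y,z]=\mathbb R[a,z]$, and hence in $\mathbb R(a)[z]$ by Gauss's lemma. A Bézout identity among them specializes to almost every $a$. Together with Cramer's rule it gives a right inverse.

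For the last claim, delete the row of the control node $k$. The minor that omits column $j$ does not involve $y_j$. Take a shortest path from $k$ to $j$, which is an induced path. In this minor, the coefficient of the product of the $y_u$ off the path is, up to sign, the product of the path weights. Thus the minor is nonzero, and the PBH test applies. ∎

A *matching for $F\subseteq V$* is an injection $\pi:N(F)\setminus K\to F$ with $\pi(w)\in N(w)$. Call $F$ *admissible* if it has a matching and, whenever some matching has $\pi(j)=j$, another matching omits $j$ from its image.

**Theorem A.2 (Graph test).** *For almost every $A$ in $\mathcal A_{\rm all}$ or $\mathcal A_{\rm sym}$, the pair $(A,K)$ is localized on $\{W_v\}$ if and only if every $v\notin K$ lies in $N(F)$ for some admissible $F\subseteq W_v$.*

*Proof.* A minor is a nonzero polynomial on $\mathcal A$ exactly when its rows can be matched to its columns. To see sufficiency, split a matching into paths and cycles. Put unit weights on the path edges, unit self-loops on the cycle nodes, and zeros elsewhere. As in Lemma 2.3, the minor then equals $\pm1$.

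Let $P_F$ be the submatrix of $A-zI$ with rows $N(F)\setminus K$ and columns $F$. If $F$ is admissible, then Lemma A.1 applies to $P_F$ for almost all edge weights. Its right inverse gives (2).

Conversely, let $a$ now denote all free weights. Outside a null set, solvability of the linear system (2) with $T=n$ implies that it has a solution $\xi$ over $\mathbb R(a)[z]$. Work over the field $\mathbb R(a,z)$. Let $F_0$ be the union of the supports of the null vectors of $P_{W_v}$, and let $F:=F_0\cup\operatorname{supp}\xi$. Then $v\in N(F)$, and some solution has support exactly $F$. Differentiating this solution as in Lemma 3.1 shows that $P_F$ has full row rank. Thus $F$ has a matching.

Suppose that a matching has $\pi(j)=j$. If $j\in F_0$, then column $j$ of $P_F$ is redundant, and some matching omits it. It remains to exclude $j\notin F_0$.

In that case all solutions share the entry $\xi_j\ne0$. Cramer's rule on the image of $\pi$ gives $\xi_j=\alpha/\chi$, where the minor $\chi$ involves the entry $y_j=a_{jj}-z$ and $\alpha$ does not. Let $f$ be an irreducible factor of $\chi$ that involves $y_j$. It does not divide $\alpha$, and $\xi_j\in\mathbb R(a)[z]$. Hence $f$, written as a polynomial in $(a,z)$, is independent of $z$.

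Give entry $(u,w)$ of $A-zI$ the multidegree $e_u+e_w$. The minor $\chi$ is homogeneous, and so is its factor $f$. Distinct monomials of $f$ therefore have distinct off-diagonal parts, and they cannot cancel after the substitution $y_u=a_{uu}-z$. Since one of them contains $y_j$, the factor $f$ depends on $z$. This is a contradiction. ∎
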